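# On the Power of Centralization: A Short Proof by a Quadratic Drift Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the multi-server model of Tsitsiklis and Xu. Each of $N$ queues has Poisson arrivals of rate $\lambda<1$ and an exponential local server of rate $1-p$, and a central exponential server of rate $pN$ works on a longest queue. Their main theorem says that the steady-state distribution concentrates, as $N\to\infty$, on an explicit state $v^I$. For fixed $0<p<1$, the average queue length in this state is asymptotic to $\log_{1/(1-p)}\frac1{1-\lambda}$ as $\lambda\to1$.

We give a direct proof. For $p>0$, one summation by parts bounds the drift of a quadratic function of finitely many coordinates. This bound yields positive recurrence and concentration together, with no fluid limit, coupling, or interchange of limits. The case $p=0$ is elementary. For fixed $\lambda$ and $p$, the proof also shows that the expected error is $O(N^{-1/2})$. We then recover the transient theorems for the model from the same inequality and the one-dimensional reflection map.

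## 1 Introduction

### 1.1 Partial Centralization

How much of a server farm's capacity must be shared before sharing makes a visible difference? Without sharing, each station is an $M/M/1$ queue, and its mean length grows like $1/(1-\lambda)$ as the load $\lambda$ approaches one. Xu's thesis [1] and its journal version with Tsitsiklis [2] show that, in a large system, any fixed positive fraction of shared capacity reduces this growth to at most a logarithm.

The shared server always chooses a longest queue, so the drift of the system is discontinuous. The proof in [1] reaches the steady state through the following steps:

1. Extract limits of sample paths and identify their derivatives.
2. Prove uniqueness, monotonicity, and global stability for the limiting equations.
3. Make the approximation uniform over initial conditions.
4. Obtain recurrence and tightness from a stochastic dominance theorem.
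5. Exchange the limits in time and in system size.

We show that the steady-state theorem needs none of these steps.

### 1.2 Overview of Main Contributions

Throughout, $\lambda\in[0,1)$ and $p\in[0,1]$ are fixed as $N$ grows. Precise statements are in Section 3.

1. **Steady state.** For $p>0$, we exhibit a weighted sum of squares $L$, centered at $v^I$, whose drift is at most $-D+O(1/N)$. Here $D$ is an explicit measure of the distance to $v^I$. The discontinuous part of the drift has a favorable sign and is dropped. The remaining part is affine and telescopes. Averaging over time then proves the main theorem of [1], with an error bound that also gives convergence of the mean queue length.

2. **Transient behavior.** For $p>0$, the same computation proves global stability of the fluid model. Existence, uniqueness, and finite-horizon convergence follow, for all $p$, from one Gronwall estimate for reflected paths. We include these results to cover all the theorems in Chapter 3 of [1]. The steady-state proof does not use them.

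### 1.3 Related Work

The model, the fluid equations, the invariant state, and the qualitative theorems below are due to Tsitsiklis and Xu [1, 2]. Our calculation of the invariant state is theirs. We also rely on their choice of aggregate queue lengths as coordinates, and on their observation that the central server's contribution is monotone in these coordinates. They use this to prove uniqueness of fluid solutions, in a norm with weights $2^{-i}$. We use weights matched to the arrival and service rates, and cut the sum off just beyond the support of $v^I$. These two changes replace a bound on growth by strict dissipation. A remark in [1, Section 7.2] suggests a Lyapunov approach to recurrence and tightness, but not to identifying the limit.

General limit theorems for chains with discontinuous drift were developed by Gast and Gaujal [3], Roth and Sandholm [4], and Bianchi, Hachem, and Salim [5]. They concern finite-dimensional differential inclusions, whose long-run behavior must still be analyzed in each application. Spencer, Sudan, and Xu [6] obtain the same logarithmic scaling through admission control, using a threshold policy in place of longest-queue-first service.

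Bounding stationary expectations by a drift inequality is classical; see Meyn and Tweedie [7], and Eryilmaz and Srikant [8] for queueing applications. Closest in spirit is Ying [9], who uses Stein's method to avoid the interchange of limits in mean-field models. That theorem assumes a smooth finite-dimensional drift and takes stability as a hypothesis, so it does not apply here. Our weights are the usual symmetrizing weights of a birth–death generator. We are not aware of an earlier direct drift proof for the present model.

Reflection maps are a standard route to fluid limits. Atar, Biswas, Kaspi, and Ramanan [10] apply them to cumulative populations in priority queues. Bhamidi, Budhiraja, and Dewaskar [11] apply them to supermarket models. Sections 6.1–6.3 adapt this method.

### 1.4 Organization of the Paper

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 contain the whole proof of the main theorem. Section 6 treats the transient results.

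## 2 Model and Notation

### 2.1 Model

Write $\mu=1-p$. There are $N$ queues, with finite lengths $Q_1(t),\dots,Q_N(t)$, driven by independent Poisson clocks.

1. **Arrivals.** Each queue gains a task at rate $\lambda$.
2. **Local service.** Each nonempty queue loses a task at rate $\mu$.
3. **Central service.** At rate $pN$, a task is removed from a longest queue, unless all queues are empty. Ties are broken uniformly.

### 2.2 System State

Let $S^N_i(t)$ be the fraction of queues of length at least $i$, and let $V_i^N(t)=\sum_{j\ge i}S_j^N(t)$. Thus $V^N_1$ is the average queue length. The process $V^N$ takes values in

$$\mathcal V=\Big\{(v_i)_{i\ge0}:\ v_i=\sum_{j\ge i}s_j<\infty,\quad 1=s_0\ge s_1\ge\cdots\ge0\Big\}.$$

For $v\in\mathcal V$ we always write $s_i=v_i-v_{i+1}$. Note that $v_0=v_1+1$, and that $v_i=0$ if and only if $s_i=0$.

By symmetry, $V^N$ is a Markov chain on the countable set $\mathcal V^N$ of points of $\mathcal V$ whose coordinates are multiples of $1/N$. Its total jump rate is at most $2N$, and it is irreducible if $\lambda>0$.

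For $i\ge1$ we have $NV_i^N=\sum_n(Q_n-i+1)^+$. Hence, in state $v$, coordinate $i$ jumps by

$$+\tfrac1N\ \text{ at rate } N\lambda s_{i-1},\qquad -\tfrac1N\ \text{ at rate } N\big(\mu s_i+p\,\mathbb I\{v_i>0\}\big).\tag{1}$$

Its drift is therefore $b_i(v)+p\,\mathbb I\{v_i=0\}$, where $b_i$ is the affine function

$$b_i(v)=\lambda s_{i-1}-\mu s_i-p.\tag{2}$$

### 2.3 Notation

We write $G$ for the generator of $V^N$. As in [1], the space $\mathcal V$ is metrized by the norm $\|x\|_w^2=\sum_{i\ge0}2^{-i}x_i^2$. For $v,v'\in\mathcal V$,

$$\tfrac1{\sqrt2}\|v-v'\|_w\ \le\ \sup_i|v_i-v_i'|\ \le\ \sum_{i\ge1}|s_i-s_i'|.\tag{3}$$

## 3 Summary of Main Results

### 3.1 Definition of the Fluid Model

For $v\in\mathcal V$ and $i\ge1$, let

$$F_i(v)=\begin{cases}b_i(v),&v_i>0,\\ b_i(v)^+,&v_i=0.\end{cases}\tag{4}$$

This is the drift in [1]. Indeed, when $v_i=0$, the expression given there is $\lambda v_{i-1}-\min\{\lambda v_{i-1},p\}=(\lambda s_{i-1}-p)^+$.

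A **fluid solution** from $v^0\in\mathcal V$ is a path $v:[0,\infty)\to\mathcal V$ with $v(0)=v^0$, whose coordinates are locally absolutely continuous and satisfy $\dot v_i=F_i(v)$ almost everywhere, for $i\ge1$. Absolute continuity is implicit in [1], where solutions are treated as Lipschitz. Without a condition of this kind, a path could jump and uniqueness would fail.

### 3.2 Analysis of the Fluid Model

**Theorem 1 (Invariant State).** *There is exactly one $v^I\in\mathcal V$ with $F(v^I)=0$. For $i\ge1$, its differences are as follows.*

1. *If $p=0$, then $s_i^I=\lambda^i$.*
2. *If $p\ge\lambda$, then $s_i^I=0$.*
3. *If $0<p<\lambda$ and $\lambda=\mu$, let $i^*=\lfloor\mu/p\rfloor$. Then $s_i^I=1-ip/\mu$ for $i\le i^*$, and $s_i^I=0$ for $i>i^*$.*
4. *If $0<p<\lambda$ and $\lambda\ne\mu$, let $i^*=\big\lfloor\log_{\lambda/\mu}\frac p{1-\lambda}\big\rfloor$. Then*
$$s_i^I=\frac{(1-\lambda)(\lambda/\mu)^i-p}{\mu-\lambda}\ \text{ for } i\le i^*,\qquad s_i^I=0\ \text{ for } i>i^*.$$

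**Corollary 2 (Phase Transition).** *If $p=0$, then $v_1^I=\lambda/(1-\lambda)$. For fixed $0<p<1$,*

$$v_1^I\sim\log_{\frac1{1-p}}\frac1{1-\lambda}\qquad\text{as }\lambda\to1.$$

Both statements are proved in Section 4.2.

**Theorem 3 (Existence and Uniqueness).** *There is exactly one fluid solution from each $v^0\in\mathcal V$.*

*Proof.* See Section 6.2.

**Theorem 4 (Global Stability).** *Every fluid solution satisfies $\|v(t)-v^I\|_w\to0$ as $t\to\infty$.*

*Proof.* See Section 6.4.

### 3.3 Convergence over a Finite Horizon and in Steady State

**Theorem 5 (Finite Horizon).** *Suppose that $\|V^N(0)-v^0\|_w\to0$ in probability, where $v^0\in\mathcal V$. Let $v(\cdot)$ be the fluid solution from $v^0$. Then, for every $T<\infty$,*

$$\sup_{t\le T}\|V^N(t)-v(t)\|_w\to0\quad\text{in probability.}$$

*Proof.* See Section 6.3.

The next statement is the main theorem. It is what makes Corollary 2 a statement about the steady state of the queueing system.

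**Theorem 6 (Steady State).** *Fix $\lambda\in[0,1)$ and $p\in[0,1]$. For every $N$, the chain $V^N$ is positive recurrent and has a unique stationary distribution $\pi^N$. There is a constant $C=C(\lambda,p)$ such that*

$$\mathbb E_{\pi^N}\sum_{i\ge1}|S_i^N-s_i^I|\le\frac C{\sqrt N}.\tag{5}$$

*Consequently, $\pi^N$ converges weakly to the point mass at $v^I$ on $(\mathcal V,\|\cdot\|_w)$, and $\mathbb E_{\pi^N}V_1^N\to v_1^I$.*

When $\lambda=0$, positive recurrence refers to the empty state, which absorbs the chain.

*Proof.* See Section 5.

## 4 The Invariant State and a Drift Inequality

### 4.1 Overview of the Technical Approach

In both the finite system and the fluid model, the drift of $v_i$ is $b_i(v)$ plus an upward push that acts only when $v_i=0$. Such a push contributes a nonpositive amount to the product of the drift with $v_i-v_i^I$. To control a sum of squares centered at $v^I$, it therefore suffices to study $b$. We first compute $v^I$, and then carry out this study in Lemma 7.

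### 4.2 Invariant State of the Fluid Model

*Proof (Theorem 1).* If $p=1$, then $F_1(v)=\lambda-1<0$ whenever $v_1>0$, and the empty state is invariant. If $p<1$, then by (4) the equation $F(v)=0$ is equivalent to

$$\mu s_i=(\lambda s_{i-1}-p)^+,\qquad i\ge1.\tag{6}$$

Together with $s_0=1$, this determines $s$. Cases 1 and 2 are immediate.

In cases 3 and 4, let $x_0=1$ and $\mu x_i=\lambda x_{i-1}-p$. The solution is given, for all $i$, by the formula stated for $i\le i^*$. It is decreasing, since $x_i-x_{i+1}=(\lambda/\mu)^i(1-\lambda)/\mu$. The formula shows that $x_i\ge0$ exactly when $i\le i^*$. Hence $s_i=x_i^+$ solves (6) and defines a point of $\mathcal V$. ∎

*Proof (Corollary 2).* The case $p=0$ is a geometric sum. Let $0<p<1$ and $\lambda>\max\{p,\mu\}$, and put $\theta=\lambda/\mu>1$. For $i\le i^*$ we have $1-s_i^I=\frac{1-\lambda}{\lambda-\mu}(\theta^i-1)$. Since $\theta^{i^*}\le p/(1-\lambda)$,

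$$0\le i^*-v_1^I\le\frac{1-\lambda}{\lambda-\mu}\cdot\frac{\theta^{i^*+1}}{\theta-1}\le\frac{p\lambda}{(\lambda-\mu)^2}.$$

As $\lambda\to1$, the right side tends to $1/p$, while $i^*\sim\log_{1/\mu}\frac1{1-\lambda}$. ∎

### 4.3 The Drift Inequality

Assume that $p>0$. Let $k\ge1$ be the smallest index with $\lambda s_{k-1}^I<p$, and let $\gamma=p-\lambda s^I_{k-1}>0$. By (6), or directly if $p=1$,

$$b_i(v^I)=0\ \ (1\le i<k),\qquad b_k(v^I)=-\gamma,\qquad v_k^I=s_k^I=0.\tag{7}$$

Define weights by $a_1=1$ and

$$\lambda a_{i+1}=\mu a_i,\qquad 1\le i<k.\tag{8}$$

They are well defined and positive, because $k\ge2$ forces $0<p\le\lambda<1$. Set

$$L(v)=\frac12\sum_{i=1}^ka_i(v_i-v_i^I)^2,\qquad D(v)=\mu\sum_{i=1}^{k-1}a_i(s_i-s_i^I)^2+\gamma a_kv_k.$$

The last term of $D$ accounts for the entire tail, since $v_k=\sum_{i\ge k}|s_i-s_i^I|$.

**Lemma 7.** *If $p>0$, then for every $v\in\mathcal V$,*

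$$\sum_{i=1}^ka_i(v_i-v_i^I)\,b_i(v)\le-D(v).$$

*Proof.* Let $e_i=v_i-v_i^I$ and $d_i=s_i-s_i^I=e_i-e_{i+1}$. Then $d_0=0$, $e_k=v_k$, and $d_k=s_k$. By (2),

$$b_i(v)=b_i(v^I)+\lambda d_{i-1}-\mu d_i.$$

Use (7) and collect the coefficient of each $d_i$:

$$\sum_{i=1}^ka_ie_ib_i(v)=\sum_{i=1}^{k-1}(\lambda a_{i+1}e_{i+1}-\mu a_ie_i)\,d_i-\mu a_kv_ks_k-\gamma a_kv_k.$$

By (8), the $i$th summand on the right equals $-\mu a_id_i^2$. The right side is thus $-D(v)-\mu a_kv_ks_k\le-D(v)$. ∎

## 5 Convergence of Steady-State Distributions

We use the ergodic theorem for Markov chains [12, Sections 3.5 and 3.8]. For an irreducible chain with bounded rates on a countable set, the fraction of time spent in each state converges almost surely. If the chain is positive recurrent, the limits form its unique stationary distribution. Otherwise they are all zero.

*Proof (Theorem 6).* If $\lambda=0$, the chain is absorbed at the empty state, which is $v^I$. So assume $\lambda>0$.

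If $p=0$, the queues are independent stable $M/M/1$ queues. In steady state, $NS_i^N$ is binomial with parameters $N$ and $\lambda^i$. Hence $\mathbb E|S_i^N-\lambda^i|\le\sqrt{\lambda^i/N}$, and summing gives (5).

Now let $p>0$, and put $A=\sum_{i=1}^ka_i$. By (1), each coordinate makes jumps of size $1/N$ at rate at most $2N$. Expanding the squares in $L$ gives

$$GL(v)\le\sum_{i=1}^ka_i(v_i-v_i^I)\big(b_i(v)+p\,\mathbb I\{v_i=0\}\big)+\frac AN\le-D(v)+\frac AN.\tag{9}$$

The second inequality uses $(v_i-v_i^I)\,\mathbb I\{v_i=0\}\le0$ and Lemma 7.

Start the chain from a fixed state. Dynkin's formula applies to $L$, because $L$ is quadratic and the number of jumps by time $t$ is dominated by a Poisson variable. Since $L\ge0$, it gives

$$\frac1t\int_0^t\mathbb E\,D(V^N(u))\,du\le\frac AN+\frac{L(V^N(0))}t.\tag{10}$$

The set $\{v\in\mathcal V^N:D(v)\le2A/N\}$ is finite, since $D(v)\ge\gamma a_kv_k\ge\gamma a_k(v_1-k)$. By (10) and Markov's inequality, the expected long-run fraction of time spent in this set is at least $1/2$. The chain is therefore positive recurrent. Letting $t\to\infty$ in (10) and using Fatou's lemma, we obtain

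$$\mathbb E_{\pi^N}D\le A/N.$$

Each term of $D$ is nonnegative and so obeys the same bound. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\pi^N}\sum_{i\ge1}|S_i^N-s_i^I|=\sum_{i=1}^{k-1}\mathbb E_{\pi^N}|S_i^N-s_i^I|+\mathbb E_{\pi^N}V_k^N\le\sum_{i=1}^{k-1}\sqrt{\frac A{\mu a_iN}}+\frac A{\gamma a_kN}.$$

This proves (5). The remaining assertions follow from (3). ∎

## 6 Fluid Limits and Properties of the Fluid Model

### 6.1 Sample Paths as Reflected Paths

All paths in this section are right-continuous with left limits. For a real path $x$ with $x(0)\ge0$, define

$$\Gamma x(t)=x(t)+\sup_{u\le t}\,(-x(u))^+.$$

Skorokhod's lemma [13, Section 6.2] states that $y=\Gamma x$ is the unique nonnegative path for which $R=y-x$ is nondecreasing, $R(0)=0$, and $\int\mathbb I\{y>0\}\,dR=0$. The formula shows that $\Gamma$ is $2$-Lipschitz in the supremum norm on every interval $[0,t]$.

Fix $T<\infty$. Say that a path $v:[0,T]\to\mathcal V$ is **driven by** $z=(z_i)_{i\ge1}$ if

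$$v_i=\Gamma\Big(z_i+\int_0^{\cdot}b_i(v(u))\,du\Big),\qquad i\ge1.\tag{11}$$

We measure paths by $|z|_t^2=\sum_{i\ge1}2^{-i}\sup_{u\le t}z_i(u)^2$.

A fluid solution is driven by the constant path $v^0$. This follows from Skorokhod's lemma, because $F_i-b_i$ is nonnegative and vanishes when $v_i>0$.

For the finite system, (1) gives

$$V_i^N(t)=V_i^N(0)+M_i^N(t)+\int_0^tb_i(V^N(u))\,du+p\int_0^t\mathbb I\{V_i^N(u)=0\}\,du,$$

where $M_i^N$ is a martingale with $M_i^N(0)=0$ and $\mathbb E\,M_i^N(T)^2\le2T/N$. The last term grows only when $V_i^N=0$, so $V^N$ is driven by $V^N(0)+M^N$. By Doob's inequality,

$$\mathbb E\,|M^N|_T^2\le8T/N.\tag{12}$$

**Lemma 8.** *If $v$ and $v'$ are driven by $z$ and $z'$, then*

$$\sup_{t\le T}\|v(t)-v'(t)\|_w\le4\exp(10T)\,|z-z'|_T.$$

*Proof.* Let $m_i(t)=\sup_{u\le t}|v_i(u)-v_i'(u)|$, and note that $m_0=m_1$. By (2) and (11), for $i\ge1$,

$$m_i(t)\le2\sup_{u\le t}|z_i(u)-z_i'(u)|+2\int_0^t(m_{i-1}+2m_i+m_{i+1})(u)\,du.$$

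Replacing $m_i$ by $m_{i-1}$ or by $m_{i+1}$ at most doubles $\sum_{i\ge1}2^{-i}m_i^2$. Since $2+2\sqrt2<5$, Minkowski's inequality yields

$$|v-v'|_t\le2|z-z'|_T+10\int_0^t|v-v'|_u\,du.$$

The left side is bounded on $[0,T]$, because $0\le v_i\le v_1$ and $0\le v_i'\le v_1'$ for $i\ge1$. Gronwall's inequality gives $|v-v'|_T\le2\exp(10T)|z-z'|_T$. Finally, $m_0=m_1$ implies $\|v(t)-v'(t)\|_w^2\le3|v-v'|_T^2$. ∎

### 6.2 Existence and Uniqueness of Fluid Solutions

*Proof (Theorem 3).* Uniqueness on each $[0,T]$ is Lemma 8 with $z=z'=v^0$. It therefore suffices to construct a solution on each $[0,T]$.

Start the $N$th system from $S_i^N(0)=\lfloor Ns_i^0\rfloor/N$. By dominated convergence and (3), $\|V^N(0)-v^0\|_w\to0$. By (12), we can select for each $N$ one sample path with $|M^N|_T^2\le8T/N$. Lemma 8 shows that these paths form a Cauchy sequence, so each coordinate converges uniformly. The limit $v$ satisfies (11) with $z=v^0$. It also satisfies $v_i\ge0$ and $1=s_0\ge s_1\ge\cdots\ge0$, where $s_i=v_i-v_{i+1}$.

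Since $|b_i(v)|\le1$, each $v_i$ is Lipschitz. By Skorokhod's lemma, at almost every time we have $\dot v_i\ge b_i(v)$, with equality if $v_i>0$. If $v_i=0$ at such a time, then $v_i$ is at a minimum, so $\dot v_i=0$ and $b_i(v)\le0$. In both cases $\dot v_i$ is given by (4).

It remains to check that $v(t)\in\mathcal V$, that is, that $v_i(t)\to0$ as $i\to\infty$. By (4), $\dot v_{i+1}\le s_i\le v_1/i$ almost everywhere. Hence

$$v_{i+1}(t)\le v_{i+1}^0+\frac1i\int_0^tv_1(u)\,du\longrightarrow0.\qquad∎$$

### 6.3 Convergence over a Finite Horizon

*Proof (Theorem 5).* By Lemma 8,

$$\sup_{t\le T}\|V^N(t)-v(t)\|_w\le4\exp(10T)\big(\|V^N(0)-v^0\|_w+|M^N|_T\big).$$

Both terms in parentheses tend to zero in probability, by assumption and by (12). ∎

### 6.4 Convergence to the Invariant State

*Proof (Theorem 4).* Let $e(t)=v(t)-v^I$.

Suppose that $p>0$. By (4), $e_iF_i(v)\le e_ib_i(v)$. Lemma 7 then gives

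$$\frac d{dt}L(v(t))\le-D(v(t))\quad\text{almost everywhere.}$$

In particular, $L(v(t))$ is nonincreasing, so $v_k(t)$ is bounded by some constant $B$. By (3) and the Cauchy–Schwarz inequality,

$$\sup_ie_i^2\le k\Big(\sum_{j=1}^{k-1}(s_j-s_j^I)^2+Bv_k\Big).$$

Thus $L\le cD$ along the trajectory, for some constant $c>0$, and $L(v(t))\le L(v(0))\exp(-t/c)$. It follows that $e_1,\dots,e_k$ tend to zero. Since $e_0=e_1$ and $0\le e_i\le e_k$ for $i>k$, we conclude that $\|e(t)\|_w\to0$.

Suppose that $p=0$. Then $F=b$, so

$$\dot e_i=\lambda(e_{i-1}-e_i)+(e_{i+1}-e_i),\qquad e_0=e_1.$$

This is the backward equation of a random walk $X$ on $\{1,2,\dots\}$ that moves up at rate $1$ and, when above $1$, moves down at rate $\lambda$. The generator of $X$ is bounded on $\ell^\infty$, and $\sup_i|e_i(t)|$ is bounded on finite time intervals. By uniqueness for this linear equation,

$$e_i(t)=\mathbb E\big[e_{X(t)}(0)\mid X(0)=i\big].$$

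Since $\lambda<1$, we have $X(t)\to\infty$ almost surely. Also, $e_j(0)\to0$ as $j\to\infty$. Hence $e_i(t)\to0$ for each $i$, with $|e_i(t)|\le\sup_j|e_j(0)|$. Dominated convergence gives $\|e(t)\|_w\to0$. ∎

## 7 Conclusions and Future Work

For $p>0$, the steady-state theorem of Tsitsiklis and Xu follows from the single inequality (9). Below level $k$, the weights turn the drift into a negative sum of squares. At level $k$, the spare capacity $\gamma$ of the central server controls all longer queues at once.

The constant in (5) is explicit, but it deteriorates when $\gamma$ is small or $k$ is large, and we claim no uniformity in $\lambda$ or $p$. It would be useful to have sharp bounds when $\lambda\to1$ or $p\to0$ together with $N\to\infty$.
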